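# Log-concave 3d regression: the sharp trade-off between image precision and depth uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A camera can often locate an object to within a pixel while leaving its depth uncertain by ten percent. Mohlin and Sullivan argued that a log-concave distribution cannot express this when depth and projected position are independent. We show that the obstruction comes from an inequality which holds for every log-concave distribution. If $(X,Z)$ is log-concave in the plane, $Z>0$, and $q$ is the density of $X/Z$, then

$$\sup q\cdot\int \operatorname{Var}(Z\mid X/Z=u)\,du\le E[Z^2].$$

We prove a local form of this inequality, find its equality cases, and deduce sharp lower bounds on the projected error. We also classify the log-concave distributions with independent depth and projected position, and give one which attains the bounds.

## 1 Introduction

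Tracking pedestrians, triangulating body joints and planning grasps all start from uncertain 3d positions. Log-concave estimates are attractive for these tasks, since fusing several of them is a convex problem. The uncertainty from a single image has a particular shape: it is small across the viewing ray and large along it. How far can a log-concave density reproduce this shape?

Proposition 1 of Mohlin & Sullivan (2023) gives a qualitative negative answer for densities of the form $p_{proj}(x/z)\,p_{depth}(z)$ which are twice differentiable somewhere and positive on the field of view. We strengthen it in three ways.

1. We remove the factorization and smoothness assumptions. In any log-concave model, high precision in the image forces a small depth variance along some viewing rays (Propositions 1 and 2).
2. We find the best constants in the resulting error bounds, again without factorization (Propositions 3 and 6).
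3. We describe all factorized log-concave densities, in every dimension (Proposition 4).

The earlier statement also needs a correction. It holds once the mean depth is fixed. If only the depth variance is prescribed, as in its literal wording, Section 4 gives a counterexample.

## 2 Prior work

The closest work is Mohlin & Sullivan (2023). They examine the Hessian of a factorized negative log likelihood, and then avoid factorization with their Projected Huber distribution. Our proof of Proposition 4 starts from the same Hessian. Propositions 1–3 use a different argument.

Integrals of a log-concave function along rays are the subject of the convexity theorem of Ball (1988). Langharst (2026) extends that theorem by applying the theorem of Prékopa (1973) to weighted integrals and differentiating. We use these tools too, but to bound the variance along rays. We do not know of an earlier form of Proposition 1. For its equality cases we use the quantile parametrization of Henstock & Macbeath (1953). Equality in the Prékopa–Leindler inequality in general is treated by Dubuc (1977).

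Ji (2026, Lemma 2.1) shows that a density supported on an interval of length $\Delta$, whose power $1/\gamma$ is concave there, has variance at least $\Delta^2/(2(\gamma+2)(\gamma+3))$. Combined with our Proposition 4 and standard facts on marginals, this gives another route to the variance bound of Proposition 3 in the factorized case. Proposition 3 assumes neither factorization nor power concavity.

The distribution in Section 4 builds on the classical beta–gamma independence, see Lukacs (1955).

## 3 Motivation

### 3.1 Notation

A position is a random vector $(X,Z)\in\mathbb R^n\times(0,\infty)$ with density $p$. For a camera $n=2$. The projected position is $U=X/Z$, and $\Sigma$ is its covariance. A square sensor of side $S$ and focal length $f$ has the field of view

$$K=(-w,w)^n,\qquad w=S/(2f).$$

We call $p$ *factorized* if it is a function of $x/z$ times a function of $z$. Since $(U,Z)$ has density $z^np(uz,z)$, this means that $U$ and $Z$ are independent.

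For log-concave $p$, let $\Omega$ be the interior of its support. We use the version of $p$ which vanishes outside $\Omega$. The set $L=\{x/z:(x,z)\in\Omega\}$ is open and convex. Put

$$M_j(u)=\int_0^\infty z^jp(uz,z)\,dz .$$

The density of $U$ is $q=M_n$. For $u\in L$, the depth along the ray $u$ has second moment and variance

$$s(u)=\frac{M_{n+2}(u)}{M_n(u)},\qquad v(u)=s(u)-\left(\frac{M_{n+1}(u)}{M_n(u)}\right)^2 .$$

Outside $L$ we set $v=0$.

### 3.2 Constraints on the estimated distribution

We keep the numbering of Mohlin & Sullivan (2023).

**Constraint 1:** Every pair of a positive $\operatorname{Var}Z$ and a positive definite $\Sigma$ occurs in the model.

**Constraint 2:** The image determines the law of $(fU,Z/f)$.

**Constraint 3:** $p$ vanishes behind the camera.

**Constraint 4:** $p(x,z)>0$ whenever $z>0$ and $x/z\in K$.

**Constraint 5:** $p$ is log-concave.

**Constraint 6:** $p$ vanishes at infinity and on $z=0$.

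**Constraint 7:** $p$ is continuous.

### 3.3 Properties which follow from the constraints

In Propositions 1–3, $p$ is any density satisfying constraints 3 and 5. The main result concerns one image coordinate. It applies in every dimension, because $(\theta\cdot X,Z)$ is log-concave for each $\theta\ne0$.

**Proposition 1:** Let $n=1$, $t\in L$ and $-\infty\le a<t<b\le\infty$. Define the tent function

$$\Lambda(u)=\frac{u-a}{t-a}\ \text{ on }(a,t],\qquad \Lambda(u)=\frac{b-u}{b-t}\ \text{ on }[t,b),\qquad \Lambda=0\ \text{ elsewhere},$$

where a fraction with an infinite endpoint is read as $1$. Then

$$q(t)\int_t^b v\le E\big[Z^2\Lambda(U)^2\mathbf 1_{U>t}\big],\qquad q(t)\int_a^t v\le E\big[Z^2\Lambda(U)^2\mathbf 1_{U<t}\big].\tag{1}$$

In particular,

$$\sup q\cdot\int_{\mathbb R}v(u)\,du\le E[Z^2].\tag{2}$$

Either inequality in (1) is an equality if and only if, on the corresponding sector $t<x/z<b$ or $a<x/z<t$,

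$$p(x,z)=e^{-\lambda|x-tz|}\,r\big(z\Lambda(x/z)\big)$$

for some $\lambda>0$ and some function $r$ which is positive on an interval $(0,\varepsilon)$.

Proof sketch: The ratio $E[Z^2\mathbf 1_{U>u}]/q(u)$ is positive and decreases at rate at least $v(u)$. A shear moves the endpoint $b$ to infinity. Full proof in Appendix B.

For example, take the Projected Huber density with one image coordinate and replace the Huber function by the absolute value. The result has the form $e^{-\lambda|x-tz|}r(z)$ with $r>0$, so it gives equality in (2).

The next result only needs the depth to be uncertain on average between the center and the border of the image.

**Proposition 2:** Let $\bar v=\inf_{b\in\partial K}\int_0^1v(\tau b)\,d\tau$. If $\bar v>0$, the density of $\|U\|_\infty/w$ is at most $E[Z^2]/\bar v$. Consequently, for every $m\in\mathbb R^n$,

$$\big(E\|U-m\|_2^2\big)^{1/2}\ge\frac{w}{\sqrt{12}}\cdot\frac{\bar v}{E[Z^2]}.$$

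Proof in Appendix C.

A factorized density satisfying constraint 4 has $\bar v=\operatorname{Var}Z$. So Proposition 2 contains the impossibility result of Mohlin and Sullivan at fixed mean depth. With bounds on the depth moments along each ray, we obtain the best constants.

**Proposition 3:** Suppose that

$$k=\frac{\sup_L s}{\inf_L v}-1$$

is finite. For a factorized density, $k=(EZ)^2/\operatorname{Var}Z$. Then $k\ge n+1$ and $L$ is bounded. If $\theta\neq0$ and $\Delta_\theta$ is the length of the interval $\theta\cdot L$, then for every $t\in\mathbb R$

$$E|\theta\cdot U-t|\ge\frac{\Delta_\theta}{2k},\qquad \operatorname{Var}(\theta\cdot U)\ge\frac{\Delta_\theta^2}{2k(k+1)}.\tag{3}$$

If $n=2$ and constraint 4 holds, then for every $m\in\mathbb R^2$

$$E\|U-m\|_\infty\ge\frac{2w}{k},\qquad \operatorname{tr}\Sigma\ge\frac{8w^2}{k(k+1)}.\tag{4}$$

Proof in Appendix D. Section 4 shows that both bounds in (4) are attained for every $k>3$.

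Conditioning on $U\in K$ preserves log-concavity and does not change $s$ or $v$ on $K$. So if $k$ is computed from the rays in $K$ only, (4) holds for the position conditioned on being visible.

**Proposition 4:** A density on $\mathbb R^n\times(0,\infty)$ is factorized and log-concave if and only if it has the form

$$p(x,z)=\big(z\,\phi(x/z)\big)^c\,r(z)\,\mathbf 1_L(x/z),$$

where $c\ge0$, $L$ is bounded, open and convex, $\phi:L\to(0,\infty)$ is concave, and $r$ is log-concave.

Proof in Appendix E.

In particular, no choice of depth factor makes a Gaussian, Laplace or Huber factor in $x/z$ log-concave in world coordinates.

## 4 Method

We now take $n=2$ and construct the distributions which attain the bounds.

### 4.1 Projected Cone distribution

Let $B$ be the open unit ball of a norm $\|\cdot\|_B$ on $\mathbb R^2$. Write $|B|$ for its area and $\Sigma_B$ for the covariance of the uniform distribution on it. For $m\in\mathbb R^2$, $\mu>0$ and $k>3$, define

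$$p_{cone}(x,z)=\frac{\big(z-\|x-mz\|_B\big)_+^{k-3}\,e^{-kz/\mu}}{2|B|\,\Gamma(k-2)\,(\mu/k)^k}.$$

**Proposition 5:** This is a factorized probability density, with

$$EZ=\mu,\quad \operatorname{Var}Z=\frac{\mu^2}{k},\quad EU=m,\quad E\|U-m\|_B=\frac2k,\quad \Sigma=\frac{12\,\Sigma_B}{k(k+1)}.$$

Proof in Appendix F.

For $m=0$ and $B=K$ we have $\Sigma_B=w^2I/3$, which gives equality in both parts of (4).

### 4.2 Verification of the constraints

We restrict the parameters by $K\subset m+B$.

**Constraint 2:** The law of $(fU,Z/f)$ depends only on $(fm,fB,\mu/f,k)$, so these are the quantities to predict from the image. The restriction becomes $(-S/2,S/2)^2\subset fm+fB$.

**Constraints 3 and 4:** The density is positive exactly when $z>0$ and $x/z\in m+B$.

**Constraint 5:** The function $z-\|x-mz\|_B$ is concave, and so is its logarithm where it is positive.

**Constraints 6 and 7:** Since $k>3$, the density is continuous and vanishes on $z=0$. On its support $\|x\|_2=O(z)$ and $p_{cone}=O(z^{k-3}e^{-kz/\mu})$, so it vanishes at infinity.

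### 4.3 Attainable variances

Call $(\mu,k,\Sigma)$ *attainable* if some factorized density satisfying constraints 3–7 has $EZ=\mu$, $\operatorname{Var}Z=\mu^2/k$ and projected covariance $\Sigma$.

**Proposition 6:** Let $\mu,k,\sigma>0$. The triple $(\mu,k,\sigma^2I)$ is attainable if and only if

$$k>3\qquad\text{and}\qquad \sigma\ge\frac{2w}{\sqrt{k(k+1)}}.$$

For $k>3$ and any positive definite $\Sigma$, put $R^2=\sup_{u\in K}u^T\Sigma^{-1}u$. Then $R^2\le k(k+1)/2$ is necessary for attainability, and $R^2\le k(k+1)/3$ is sufficient.

Proof in Appendix F.

This explains why the mean depth must be fixed. Given any $\Sigma$ and any depth variance $V$, choose $k>3$ with $k(k+1)\ge3R^2$ and put $\mu=\sqrt{kV}$. A Projected Cone density then has exactly these variances, and it is smooth on an open set. So a factorized family satisfies constraints 1–7 as literally worded, by placing the object far away.

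## 5 Numerical example

We evaluate the bounds for the synthetic camera of Mohlin & Sullivan (2023), which has $S=224$. Their object is scaled by a factor uniform on $[0.8,1.2]$. If the depth inherits this relative uncertainty, its standard deviation is $11.5\%$ of its mean, and $k=75$.

By (4), a factorized log-concave model with this uncertainty which covers the field of view must predict a mean image error of at least $2.98$ pixels. Its predicted root mean square error is at least $4.19$ pixels.

The mean error they report on this dataset is $1.6$ mm, or about $0.62$ pixels. To predict that error the model would need $k\ge361$, which is a depth uncertainty of at most $5.3\%$.

## 6 Discussion

The Projected Huber distribution can make $\Sigma$ arbitrarily small while keeping the marginal law of $Z$ fixed. Proposition 2 shows what this costs, for it and for every other log-concave design:

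$$\bar v\le\sqrt{12\operatorname{tr}\Sigma}\;E[Z^2]/w .$$

If a later measurement reveals that the object lies on one of the affected rays, the model becomes confident about depth without any new evidence about scale.

Some questions remain. We do not claim that $\sqrt{12}$ in Proposition 2 is optimal. For anisotropic $\Sigma$, the two conditions in Proposition 6 differ by a factor $\sqrt{3/2}$ in standard deviation. We have not trained a network with the Projected Cone distribution, whose loss has unbounded gradients near the boundary of its support.

## 7 Conclusion

The conflict between image precision and depth uncertainty along viewing rays follows from log-concavity alone. We have expressed it as a sharp inequality with known equality cases and derived the optimal error bounds for a square sensor. For factorized models we have also given a complete classification and the exact range of isotropic variances.

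# Appendix

## A Standard facts

**(F1)** Integrating a log-concave function over some of its variables gives a log-concave function of the others (Prékopa, 1973). In particular, convolution preserves log-concavity.

**(F2)** A log-concave density is continuous outside $\partial\Omega$ and is bounded by $Ce^{-c\|(x,z)\|_2}$ for some $C,c>0$. A line which meets $\Omega$ meets $\partial\Omega$ in at most two points.

**(F3)** If $r$ is log-concave and integrable on $(0,\infty)$, then $\alpha\mapsto\Gamma(\alpha)^{-1}\int_0^\infty z^{\alpha-1}r(z)\,dz$ is log-concave for $\alpha>0$ (Borell, 1973; in this form, Fradelizi et al., 2015, Section 3). Comparing $\alpha$, $\alpha+1$ and $\alpha+2$ shows that a variable with density proportional to $z^{\alpha-1}r(z)$ has $\operatorname{Var}Z\le(EZ)^2/\alpha$.

## B Proof of Proposition 1

The shear $x\mapsto x-tz$ lets us assume $t=0$. By reflection it suffices to treat the first inequality in (1). Both sides are homogeneous of degree one in $p$, so $p$ need not be normalized. Inequality (2) follows by adding the two parts of (1) with infinite endpoints.

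### B.1 The case $b=\infty$

Extend the ray integrals to parallel lines by

$$M_j(u,h)=\int_0^\infty z^jp(uz+h,z)\,dz,$$

so that $M_j(u)=M_j(u,0)$ and $q=M_1$. Integrating along rays, or along parallel lines, gives

$$G(u):=\iint_{x>uz}z^2p\,dx\,dz=\int_u^\infty M_3(y)\,dy=\int_0^\infty M_2(u,h)\,dh .$$

Fix $u\in L$. By (F1), $h\mapsto M_2(u,h)$ is log-concave, and it is positive near $0$. Let $-\lambda(u)$ be the right derivative of its logarithm at $0$. Then

$$M_2(u,h)\le M_2(u)\,e^{-\lambda(u)h}\qquad(h\ge0).\tag{5}$$

Hence $\lambda G\le M_2$. This is trivial if $\lambda\le0$, and follows by integrating (5) otherwise. Therefore

$$D:=\frac{M_2\,(M_2-\lambda G)}{q^2}\ge0\quad\text{on }L.$$

We prove

$$\int_{L\cap(0,\infty)}(v+D)\le\frac{G(0)}{q(0)},\tag{6}$$

which implies (1) for $b=\infty$.

Let $p_\varepsilon$ be the convolution of $p$, in the variable $x$, with a centered Gaussian of variance $\varepsilon^2$. It is log-concave by (F1). We mark the quantities built from it by a superscript $\varepsilon$.

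The function $p_\varepsilon$ is smooth in $x$, and (F2) gives $p_\varepsilon\le Ce^{-cz}$ and $|\partial_xp_\varepsilon|\le C_\varepsilon e^{-cz}$. So each $M_j^\varepsilon$ is positive and $C^1$ on $\mathbb R^2$, and

$$\partial_uM_1^\varepsilon(u,h)=\int_0^\infty z^2\,\partial_xp_\varepsilon(uz+h,z)\,dz=\partial_hM_2^\varepsilon(u,h).$$

Thus $(q^\varepsilon)'=-\lambda^\varepsilon M_2^\varepsilon$. Since also $(G^\varepsilon)'=-M_3^\varepsilon$,

$$-\left(\frac{G^\varepsilon}{q^\varepsilon}\right)'=\frac{M_3^\varepsilon}{q^\varepsilon}-\frac{\lambda^\varepsilon G^\varepsilon M_2^\varepsilon}{(q^\varepsilon)^2}=v^\varepsilon+D^\varepsilon .$$

As $G^\varepsilon/q^\varepsilon$ is positive, integration gives (6) for $p_\varepsilon$.

Now let $\varepsilon\to0$. We have $p_\varepsilon\to p$ outside $\partial\Omega$. By (F2) and dominated convergence, $M_j^\varepsilon(u,h)\to M_j(u,h)$ for $u\in L$ and small $|h|$. Also $G^\varepsilon\to G$, because $z^2p_\varepsilon\to z^2p$ in $L^1$. For small $h>0$, concavity gives

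$$\lambda^\varepsilon(u)\le\frac1h\log\frac{M_2^\varepsilon(u)}{M_2^\varepsilon(u,h)}.$$

Letting first $\varepsilon\to0$ and then $h\to0$ yields $\limsup\lambda^\varepsilon(u)\le\lambda(u)$. So on $L$ we have $v^\varepsilon\to v$ and $\liminf D^\varepsilon\ge D$. Fatou's lemma proves (6).

### B.2 Equality when $b=\infty$

Suppose that $q(0)\int_0^\infty v=G(0)$. By (6), $D(u)=0$ for almost every $u\in L\cap(0,\infty)$. Fix such a $u$. Then $\lambda(u)>0$ and (5) is an equality for almost every $h>0$. By log-concavity it is an equality for all $h>0$.

Take $h_0,h_1>0$ with midpoint $\bar h$. For $i=0,1$, the probability density

$$g_i(z)=z^2p(uz+h_i,z)/M_2(u,h_i)$$

is positive and continuous on an open interval and zero elsewhere. Its quantile function $z_i$ is therefore $C^1$ on $(0,1)$, with $g_i(z_i)z_i'=1$. Put $\bar z=(z_0+z_1)/2$. Log-concavity of $p$ and the bound $\bar z'\ge\sqrt{z_0'z_1'}$ give

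$$M_2(u,\bar h)\ge\int_0^1\bar z^2\,p(u\bar z+\bar h,\bar z)\,\bar z'\,d\tau\ge\sqrt{M_2(u,h_0)M_2(u,h_1)}\int_0^1\frac{\bar z^2}{z_0z_1}\,d\tau .$$

The square root equals $M_2(u,\bar h)$, and $\bar z^2>z_0z_1$ unless $z_0=z_1$. Hence $z_0=z_1$ everywhere, and so $g_0=g_1$.

It follows that $p(x,z)=e^{-\lambda x}r(z)$ on $\{x>uz\}$ for some $r$. Both $\lambda$ and $r$ are determined by the values of $p(\cdot,z)$ at large $x$, so they do not depend on $u$. Letting $u\downarrow0$ gives

$$p(x,z)=e^{-\lambda x}r(z)\quad\text{for all }x,z>0,\qquad\lambda>0.\tag{7}$$

It remains to decide which densities of the form (7) give equality. For such a density, (F2) shows that $p(0,z)=r(z)$ with at most two exceptions. For $u\ge0$, the depth on the ray $u$ has density proportional to $ze^{-\lambda uz}r(z)$. Its mean has derivative $-\lambda v(u)$. The mean equals $M_2(0)/q(0)$ at $u=0$ and tends to $z_*=\inf\{z:r(z)>0\}$ as $u\to\infty$. Since $G(0)=M_2(0)/\lambda$,

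$$q(0)\int_0^\infty v=G(0)-\frac{z_*\,q(0)}{\lambda}.$$

So equality holds exactly when $z_*=0$. The set $\{r>0\}$ is an interval, so this is the stated condition.

### B.3 The case $b<\infty$

Define $\tilde p(x,\zeta)=p(x,\zeta+x/b)$ for $\zeta>0$. This function is log-concave and integrable. It is positive exactly on an open convex set which meets the ray $x=0$.

For $y\ge0$, the ray $x=y\zeta$ is the original ray $u=y/(1+y/b)\in[0,b)$. On it $\zeta=\Lambda(u)z$. Hence

$$\tilde M_j(y)=\Lambda(u)^{j+1}M_j(u),\qquad \tilde v(y)=\Lambda(u)^2v(u),\qquad du=\Lambda(u)^2\,dy .$$

Consequently

$$\tilde q(0)=q(0),\qquad\int_0^\infty\tilde v\,dy=\int_0^bv\,du,\qquad\tilde G(0)=\int_0^b\Lambda^2M_3\,du .$$

Applying B.1 and B.2 to $\tilde p$ gives (1) and its equality cases. ∎

## C Proof of Proposition 2

There is a finite measure $\nu$ on $\partial K$ such that, for all measurable $g\ge0$,

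$$\int_{\mathbb R^n}g(u)\,du=\int_{\partial K}\int_0^\infty g(\tau b)\,\tau^{n-1}\,d\tau\,d\nu(b).$$

So $T=\|U\|_\infty/w$ has density $q_T(t)=\int t^{n-1}q(tb)\,d\nu(b)$.

Fix $b\in\partial K$ and $t>0$ with $tb\in L$. The planar function $y^{n-1}p(yb,z)\mathbf 1_{y>0}$ is log-concave, and it is integrable by (F2). Its $j$-th integral along the ray $y=\tau z$ is $\tau^{n-1}M_{j+n-1}(\tau b)$. Its depth variance on that ray is therefore $v(\tau b)$. Inequality (2) gives

$$t^{n-1}q(tb)\,\bar v\le\int_0^\infty\tau^{n-1}M_{n+2}(\tau b)\,d\tau .$$

This also holds when $tb\notin L$, since the left side is then zero. Integrating against $\nu$ yields $q_T(t)\,\bar v\le E[Z^2]$.

If a density is bounded by $A$, its second moment about any point is at least that of the uniform density of height $A$ centered there, which is $1/(12A^2)$. Since $\|U-m\|_2\ge\big|wT-\|m\|_\infty\big|$, the claim follows. ∎

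## D Proof of Proposition 3

On each ray the depth has density proportional to $z^n$ times a log-concave function. By (F3), $s\ge(n+2)v$, so $k\ge n+1$.

Put $v_*=\inf_Lv$, $s^*=\sup_Ls$ and $W=\theta\cdot U$. The pair $(\theta\cdot X,Z)$ is log-concave, and its set of rays is $(a,b)=\theta\cdot L$. Almost surely

$$\operatorname{Var}(Z\mid W)\ge E[v(U)\mid W]\ge v_*,\qquad E[Z^2\mid W]\le s^* .$$

Since $v_*>0$, inequality (2) shows that $b-a$ is finite. This holds for every $\theta$, so $L$ is bounded.

### D.1 A tail bound

Let $q_W$ be the density of $W$. For $0<d<b-a$ put

$$g(d)=q_W(b-d),\qquad H(d)=\int_0^dy^2g(y)\,dy .$$

Inequality (1) at $t=b-d$ gives $g(d)\,v_*d\le s^*H(d)/d^2$, that is,

$$d^3g(d)\le(k+1)H(d).\tag{8}$$

Since $H'(d)=d^2g(d)$ almost everywhere, $H(d)/d^{k+1}$ is nonincreasing. Thus $H(y)\ge H(d)(y/d)^{k+1}$ for $y\le d$. Tonelli's theorem and (8) give

$$\int_0^dg=\frac{H(d)}{d^2}+2\int_0^d\frac{H(y)}{y^3}\,dy\ge\frac{k+1}{k-1}\cdot\frac{H(d)}{d^2}\ge\frac{d\,g(d)}{k-1}.$$

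In other words,

$$(b-y)\,q_W(y)\le(k-1)\,P(W>y)\qquad(a<y<b).\tag{9}$$

### D.2 Moments

Fix $t\in(a,b)$. Integrate (9) over $(t,b)$, first with weight $1$ and then with weight $y-t$. Writing $b-y=(b-t)-(y-t)$ and rearranging, we get

$$k\,E(W-t)_+\ge(b-t)\,P(W>t),$$

$$(k+1)\,E\big[(W-t)_+^2\big]\ge2(b-t)\,E(W-t)_+ .$$

By reflection, the same inequalities hold with $t-W$ in place of $W-t$ and $t-a$ in place of $b-t$.

Take $t$ to be the median and add the two versions of the first inequality. This gives $E|W-t|\ge(b-a)/(2k)$. The median minimizes $E|W-t|$, so the bound holds for all real $t$.

Next take $t=EW$, so that $E(W-t)_+=E(t-W)_+=E|W-t|/2$. Adding the two versions of the second inequality gives

$$(k+1)\operatorname{Var}W\ge(b-a)\,E|W-EW|\ge\frac{(b-a)^2}{2k}.$$

This proves (3).

Finally let $n=2$ and assume constraint 4. Then $K\subset L$, so $\Delta_\theta\ge4w$ for $\theta=(1,1)$ and $\theta=(1,-1)$. The identities

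$$\|y\|_\infty=\frac{|y_1+y_2|+|y_1-y_2|}{2},\qquad\|y\|_2^2=\frac{(y_1+y_2)^2+(y_1-y_2)^2}{2}$$

turn (3) into (4). ∎

## E Proof of Proposition 4

If $\phi$ is concave, so is its perspective $z\phi(x/z)$. Every density of the stated form is therefore log-concave, and it is clearly factorized.

Conversely, let $p$ be factorized and log-concave. The support of $(U,Z)$ is a product, and $(u,z)\mapsto(uz,z)$ is a homeomorphism of the half-space. So $\Omega$ corresponds to $L\times I$ for an open interval $I$. Since $p$ is positive and continuous on $\Omega$, the factorization holds everywhere on it:

$$-\log p(x,z)=F(x/z)+g(z),$$

with $F$ continuous on $L$ and $g$ continuous on $I$.

Let $F_\varepsilon(u)$ be a smooth average of $F(u+y)$ over $\|y\|_2\le\varepsilon$. Let $g_\eta(z)$ be a smooth average of $g(e^\gamma z)$ over $|\gamma|\le\eta$. They are defined on open convex sets $L_\varepsilon\uparrow L$ and $I_\eta\uparrow I$. The function

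$$F(x/z+y)+g(e^\gamma z)=-\log p\big(e^\gamma(x+yz),\,e^\gamma z\big)$$

is convex in $(x,z)$. Hence so is its average $F_\varepsilon(x/z)+g_\eta(z)$.

For $\xi\in\mathbb R^n$ and $\beta\in\mathbb R$, consider the line

$$\tau\mapsto\big(uz+\tau z(\xi+\beta u),\ z(1+\beta\tau)\big).$$

Its projected position is $u+\tau\xi/(1+\beta\tau)$. The second derivative along this line at $\tau=0$ gives

$$\xi^T\nabla^2F_\varepsilon(u)\,\xi-2\beta\,\xi\cdot\nabla F_\varepsilon(u)+\beta^2z^2g_\eta''(z)\ge0.\tag{10}$$

Let $c_\eta=\inf_{I_\eta}z^2g_\eta''(z)\ge0$. Then $g_\eta+c_\eta\log z$ is convex. For fixed $z_0<z_1$ in $I$ with midpoint $\bar z$, and small $\eta$, this gives

$$c_\eta\log\frac{\bar z^2}{z_0z_1}\le g_\eta(z_0)+g_\eta(z_1)-2g_\eta(\bar z).$$

So $c_\eta$ stays bounded as $\eta\to0$. Let $c$ be a subsequential limit. Then $g+c\log z$ is convex, which means that $r=z^{-c}e^{-g}\mathbf 1_I$ is log-concave. Taking the infimum over $z$ in (10), and then the limit, gives

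$$\xi^T\nabla^2F_\varepsilon\,\xi-2\beta\,\xi\cdot\nabla F_\varepsilon+c\beta^2\ge0\quad\text{for all }\xi,\beta .$$

If $c=0$, this forces $\nabla F_\varepsilon=0$ for every $\varepsilon$. Then $F$ is a constant, which we absorb into $r$, and we take $\phi=1$.

If $c>0$, minimizing over $\beta$ gives $\nabla^2F_\varepsilon\succeq\nabla F_\varepsilon\nabla F_\varepsilon^T/c$. This says that $e^{-F_\varepsilon/c}$ is concave. The limit $\phi=e^{-F/c}$ is then concave on $L$.

In both cases $p$ has the stated form, and $q$ is proportional to $\phi^c\mathbf 1_L$. If $L$ were unbounded, it would have a recession direction. A positive concave function is nondecreasing in such a direction, which contradicts the integrability of $q$. ∎

## F Projected Cone distribution

### F.1 Proof of Proposition 5

The function $z^2p_{cone}(uz,z)$ is proportional to

$$\big(1-\|u-m\|_B\big)_+^{k-3}\cdot z^{k-1}e^{-kz/\mu}.$$

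The two factors have integrals $2|B|/((k-1)(k-2))$ and $\Gamma(k)(\mu/k)^k$. Their product is the stated normalizing factor. So $Z$ is independent of $U$ and is gamma distributed with shape $k$ and mean $\mu$. By symmetry $EU=m$.

In polar coordinates, $T=\|U-m\|_B$ has the law $\mathrm{Beta}(2,k-2)$. Hence $ET=2/k$ and $E[T^2]=6/(k(k+1))$. The direction $(U-m)/T$ is independent of $T$ and has the same law as under the uniform distribution on $B$. For the uniform distribution $E[T^2]=1/2$. Therefore $\Sigma=12\Sigma_B/(k(k+1))$. ∎

### F.2 Proof of Proposition 6

**Necessity.** Write an attaining density as in Proposition 4. If $c=0$ it jumps across the cone over $\partial L$, so constraint 7 forces $c>0$. The density of $Z$ is proportional to $z^{c+2}r(z)$, and (F3) gives $k\ge c+3>3$.

Let $u\in\overline K$ attain $R^2$ and put $\theta=\Sigma^{-1}u$. Since $\pm u\in\overline L$, we have $\Delta_\theta\ge2R^2$. By (3),

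$$R^2=\theta^T\Sigma\theta\ge\frac{4R^4}{2k(k+1)},$$

so $R^2\le k(k+1)/2$. For $\Sigma=\sigma^2I$ we have $R^2=2w^2/\sigma^2$, and this is the stated bound on $\sigma$.

**Sufficiency.** Use $p_{cone}$ with $m=0$. For $\Sigma=\sigma^2I$, let $B$ be the square of half-side $\sigma\sqrt{k(k+1)}/2$. For general $\Sigma$, let

$$B=\{u:u^T\Sigma^{-1}u<k(k+1)/3\}.$$

In both cases $\Sigma_B=k(k+1)\Sigma/12$, and the hypothesis gives $K\subset B$. Proposition 5 gives the required moments, and Section 4.2 gives the constraints. ∎
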